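# Second order conditions without Tikhonov regularization for state-constrained semilinear elliptic problems with unrestricted sparse controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse control of a semilinear elliptic equation with pointwise state constraints and no bounds on the controls. The second order theorem of Casas and Tröltzsch for this problem needs a Tikhonov term and dimension at most three. Without that term the controls are measures. Assuming Lipschitz coefficients and a sign condition on the nonlinearity, we prove in every dimension a sufficient condition for quadratic growth of the cost with respect to the state. It contains an explicit surface integral of the squared jump of the linearized state. The condition is also necessary under structural assumptions that admit controls carried by hypersurfaces and by sets of positive volume. An example shows that the surface term can decide optimality. With a Tikhonov term and a locally bounded nonlinearity, we extend the known sufficient condition to every dimension.

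## 1. Introduction

This paper is concerned with the control problem
$$
(\mathrm P_\nu)\qquad \min_{u\in\mathcal U_{ad}}J(u)=\frac12\int_\Omega(y_u-y_d)^2+\frac\nu2\int_\Omega u^2+\kappa\|u\|_{M(\Omega)},
$$
where $\kappa>0$ and $\nu\ge0$. For a given $\gamma>0$, the set $\mathcal U_{ad}$ consists of the finite measures $u\in M(\Omega)$, with $u\in L^2(\Omega)$ if $\nu>0$, for which
$$
Ay+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma \tag{1.1}
$$
has a solution $y_u\in H^1_0(\Omega)$ with $|y_u|\le\gamma$. Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with Lipschitz boundary $\Gamma$, and $y_d\in L^p(\Omega)$ with $p\ge2$ and $p>n/2$. The operator is
$$
Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy),\qquad a_{ij}\in L^\infty(\Omega),\qquad \sum_{i,j}a_{ij}\xi_i\xi_j\ge\Lambda|\xi|^2,\quad\Lambda>0. \tag{1.2}
$$
The Carathéodory function $a$ is $C^2$ in $y$, with derivatives $a_y$ and $a_{yy}$. On bounded sets of $y$, and uniformly in $x$, we assume that
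$$
a,\ a_y,\ a_{yy}\text{ are bounded},\qquad a_y\ge0,\qquad a_{yy}\text{ is uniformly continuous in }y. \tag{1.3}
$$
When $\nu=0$ we also assume
$$
a_{ij}\in C^{0,1}(\bar\Omega),\qquad a(x,-\gamma)\le0\le a(x,\gamma)\ \text{ for a.a. }x. \tag{1.4}
$$

For $\nu>0$ and $n\le3$, Casas and Tröltzsch [6, Theorem 4.4] proved that positivity of the Hessian of the Lagrangian on the critical cone implies quadratic growth. The last step of their proof rests on $\nu>0$, and they give no converse. The case $\nu=0$ is treated in [5], with bounded controls and coercivity on an enlarged cone. For measure controls without state constraints, [3] also has a gap between the necessary and the sufficient condition.

Closing such gaps calls for curvature terms [11]. A general framework, with an explicit term for bang-bang controls, is given in [7]. The closest result for measures is that of Wachsmuth and Walter [17]. They assume a $C^1$ kernel with values in the observation space, and the growth they characterize forces the control to be a finite sum of Dirac measures. The Green function in $L^2(\Omega)$ is not such a kernel, and our feasible controls have no atoms. To our knowledge, no explicit characterization of quadratic growth has been published for controls of this kind.

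After the preliminaries of §2, we show in §3 that for $\nu=0$ the multiplier of the state constraint is a function. In §4 we prove the sufficient condition for $\nu=0$. Its quadratic form is
$$
Q(z)=\int_\Omega\big(1-\bar\varphi\,a_{yy}(x,\bar y)\big)z^2+\int_\Sigma\frac{\alpha|f|}{|\sigma|}\,[z]^2 .
$$
Here $\Sigma$ is a regular hypersurface on which $\bar u$ has density $\sigma$, and $[z]$ is the jump of the linearized state across it. The function $f$ is the load in the adjoint equation, and $\alpha$ is the normal component of $(a_{ij})$. The condition asks for $Q>0$ on a critical cone, together with a pointwise Legendre condition on part of the active set. It allows $\Sigma=\emptyset$, so it applies to arbitrary active sets. If $n\le3$ and $\bar y$ is continuous, the growth holds in an $L^2$ neighborhood of $\bar y$.

In §5 we prove that the condition is necessary under assumptions (H1)–(H3) stated there. In particular, these require the state constraint to be active exactly on the closure of a possibly empty $C^2$ open set. We do not prove necessity without them. An example shows that the literal analogue for $\nu=0$ of the condition in [6] does not imply strong local optimality, and that the Hessian can be negative in a critical direction at a strict local solution. In §6 we extend Theorems 3.8 and 4.4 of [6] to all dimensions for $\nu>0$, under (1.2)–(1.3).

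Three ideas are borrowed. Bounding a curvature term from below by perturbing the dual variable comes from [16, 17]. Our recovery sequences use the domain variations of shape calculus [10]. Truncation of states, as in Lemma 2.1, was used for measure controls in [13, 14].

## 2. Preliminary results

We omit the Lebesgue and surface measures in integrals, and write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_M$ for the total variation. We set $\mathfrak a(y,\zeta)=\int_\Omega\sum a_{ij}\partial_iy\,\partial_j\zeta$.

Functions in $H^1_0(\Omega)$ are identified with their quasi-continuous representatives. A measure $u\in M(\Omega)\cap H^{-1}(\Omega)$ vanishes on sets of zero capacity, and $\langle u,\zeta\rangle=\int\zeta\,\mathrm du$ for $\zeta\in H_0^1(\Omega)\cap L^\infty(\Omega)$; see [2]. Every feasible control is such a measure. Its state is unique by monotonicity.

We use the Harnack inequality and the $L^\infty$, Hölder, $W^{1,q}$ and $W^{2,q}$ estimates for linear equations [8, 15], and the trace theorems of [9, §1.5].

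Given $\bar u\in\mathcal U_{ad}$ with state $\bar y$, put $L=A+a_y(x,\bar y)$. For $u\in\mathcal U_{ad}$ and $\eta=y_u-\bar y$, Taylor's formula gives
$$
u-\bar u=A\eta+c_\eta\eta=L\eta+\tfrac12a_\eta\eta^2, \tag{2.1}
$$
where $0\le c_\eta\le C$ and $|a_\eta|\le C$. Moreover, $|a_\eta-a_{yy}(x,\bar y)|\le\omega_0(|\eta|)$ for a fixed modulus of continuity $\omega_0$.

**Lemma 2.1.** *Assume (1.2)–(1.4). Let $y\in H_0^1(\Omega)\cap L^\infty(\Omega)$ with $u=Ay+a(x,y)\in M(\Omega)$, and let $\hat y=\mathrm{Proj}_{[-\gamma,\gamma]}y$. Then $\|A\hat y+a(x,\hat y)\|_M\le\|u\|_M$.*

*Proof.* Let $\theta\in C^2(\mathbb R)$ be odd, with $\theta(r)=r$ on $[0,\gamma]$. Let $\theta'$ decrease from $1$ to $0$ on $[\gamma,\gamma+\varepsilon]$ and vanish afterwards. With $e=\sum a_{ij}\partial_iy\partial_jy\ge0$ we have
$$
A\theta(y)+a(x,\theta(y))=\theta'(y)u+\big[a(x,\theta(y))-\theta'(y)a(x,y)\big]-\theta''(y)e .
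$$
By (1.4) and monotonicity, the bracket is bounded in modulus by $(1-\theta'(y))|a(x,y)|+C\varepsilon$. Testing the equation for $y$ with $\operatorname{sign}(y)(1-\theta'(y))$ gives
$$
\int_\Omega|\theta''(y)|e+\int_\Omega(1-\theta'(y))|a(x,y)|\le\int_\Omega(1-\theta'(y))\,\mathrm d|u| .
$$
Hence $\|A\theta(y)+a(x,\theta(y))\|_M\le\|u\|_M+C\varepsilon$. Let $\varepsilon\to0$. ∎

We also need Hedberg's theorem [1, Theorem 9.1.3].

**Theorem 2.2.** *Let $O\subset\mathbb R^n$ be open and $\psi\in H^2(\mathbb R^n)$. Then $\psi\in H^2_0(O)$ if and only if, outside $O$, $\psi=0$ up to a set of zero $H^2$-capacity and $\nabla\psi=0$ up to a set of zero $H^1$-capacity. In that case there are $\chi_j\in C_c^\infty(O)$ with $0\le\chi_j\le1$, $\chi_j\to1$ pointwise in $O$, and $\chi_j\psi\to\psi$ in $H^2$.*

## 3. Existence and first order optimality conditions

In §§3–5 we take $\nu=0$ and assume (1.2)–(1.4). As in [6], $\bar u\in\mathcal U_{ad}$ is a *strong local solution* if $J(\bar u)\le J(u)$ for all feasible $u$ with $\|y_u-\bar y\|_\infty$ small enough.

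**Theorem 3.1.** *Problem $(\mathrm P_0)$ has a solution. For every strong local solution $\bar u$ there are $\bar\varphi\in H^1_0(\Omega)\cap C(\bar\Omega)$ and $\bar\mu\in L^p(\Omega)$ such that*
$$
L^*\bar\varphi=\bar y-y_d+\bar\mu, \tag{3.1}
$$
$$
\bar\mu\,\bar y=\gamma|\bar\mu|\ \text{ a.e.},\qquad |\bar\varphi|\le\kappa,\qquad \kappa\|\bar u\|_M+\int_\Omega\bar\varphi\,\mathrm d\bar u=0. \tag{3.2}
$$

*Proof.* The state $y=0$ is feasible. A minimizing sequence is bounded in $M(\Omega)$. Testing (1.1) with the states shows that they are bounded in $H^1_0(\Omega)$. Any weak limit is a solution.

Let $X=\{z\in H^1_0(\Omega)\cap L^\infty(\Omega):Az\in M(\Omega)\}$ and $\Pi(y)=\int_\Omega|y_d|(|y|-\gamma)^+$. Take $z\in X$ and $y=\bar y+tz$ with small $t>0$. The truncation $\hat y$ is a feasible state with $\|\hat y-\bar y\|_\infty\le t\|z\|_\infty$, and
$$\tfrac12\|\hat y-y_d\|_2^2\le\tfrac12\|y-y_d\|_2^2+\Pi(y).$$
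By Lemma 2.1,
$$
J(\bar u)\le\tfrac12\|y-y_d\|_2^2+\Pi(y)+\kappa\|\bar u+tLz\|_M+O(t^2).
$$
Therefore $z=0$ minimizes the convex function $\int(\bar y-y_d)z+\Pi(\bar y+z)+\kappa\|\bar u+Lz\|_M$ on $X$.

The first two terms are continuous on $L^2(\Omega)$. The sum rule therefore gives $\bar\mu\in\partial\Pi(\bar y)$ with
$$
\int_\Omega(\bar y-y_d+\bar\mu)z+\kappa\|\bar u+Lz\|_M\ge\kappa\|\bar u\|_M\qquad\forall z\in X .
$$
In particular, $|\bar\mu|\le|y_d|$ and $\bar\mu\bar y=\gamma|\bar\mu|$. Define $\bar\varphi$ by (3.1). Then
$$\int_\Omega\bar\varphi\,\mathrm dv+\kappa\|\bar u+v\|_M\ge\kappa\|\bar u\|_M\qquad\forall v\in LX.$$
The space $LX$ contains $L^\infty(\Omega)$, which yields $|\bar\varphi|\le\kappa$. It also contains $-\bar u$, which yields the last identity in (3.2). ∎

From now on, $(\bar u,\bar\varphi,\bar\mu)$ is any triple with $\bar u\in\mathcal U_{ad}$ that has the regularity above and satisfies (3.1)–(3.2). We set
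$$
w=\kappa-|\bar\varphi|,\qquad E=\{w=0\},\qquad N=\{|\bar\varphi|>\kappa/2\},
$$
$$
f=y_d-\bar y+a_y(x,\bar y)\bar\varphi,\qquad b=1-\bar\varphi\,a_{yy}(x,\bar y).
$$
The function $s=-\operatorname{sign}\bar\varphi$ is locally constant on $N$. By (3.2), $\operatorname{supp}\bar u\subset E$ and $s\bar u=|\bar u|$. Since $A^*\bar\varphi=\bar\mu-f$ and $\bar\varphi\in H^2_{loc}(\Omega)$, we have $\bar\mu=f$ a.e. in $E$.

**Corollary 3.2.** *For $u\in\mathcal U_{ad}$ and $\eta=y_u-\bar y$,*
$$
J(u)-J(\bar u)=R(u)+\frac12\int_\Omega(1-\bar\varphi a_\eta)\eta^2, \tag{3.3}
$$
*where*
$$
R(u):=\kappa\|u\|_M+\int_\Omega\bar\varphi\,\mathrm du+\int_\Omega|\bar\mu||\eta|\ \ge\ \int_\Omega w\,\mathrm d|u|+\kappa\,(su)^-(N)+\int_\Omega|\bar\mu||\eta| . \tag{3.4}
$$
*Equality holds in (3.4) if $u$ is concentrated on $N$ and $su\ge0$.*

*Proof.* Testing (3.1) with $\eta$ and using (2.1) gives
$$\int_\Omega(\bar y-y_d)\eta=\int_\Omega\bar\varphi\,\mathrm d(u-\bar u)-\tfrac12\int_\Omega\bar\varphi a_\eta\eta^2-\int_\Omega\bar\mu\eta.$$
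Since $-\bar\mu\eta=|\bar\mu||\eta|$, (3.3) follows from (3.2). For (3.4), note that $\kappa|u|+\bar\varphi u\ge w|u|$ in $\Omega$, and that $\kappa|u|+\bar\varphi u=w|u|+2|\bar\varphi|(su)^-$ on $N$. ∎

## 4. Sufficient second order optimality conditions

We first single out the parts of $E$ that contribute curvature.

**Definition 4.1.** A partition $E=D\cup S\cup T$ is *regular* if there is an open set $U\subset N$ with $U\cap E=D\cup S$ such that the following hold.

1. Near each point of $D$, the set $E$ coincides with $D$ and is either a full ball or one closed side of a $C^2$ hypersurface. Near each point of $S$, it coincides with $S$ and is a $C^2$ hypersurface. The hypersurface $S$ is oriented.
2. The function $f$ is continuous and nowhere zero in $U$, and $\bar\mu=0$ a.e. in $U\setminus E$.
3. Let $\Sigma_D=D\cap\partial E$ and $\Sigma=\Sigma_D\cup S$. The restriction of $\bar u$ to $\Sigma$ has a continuous, nowhere vanishing surface density $\sigma$.

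Nothing is required of the compact set $T$. The choice $T=E$ is always regular.

On $D$ we have $\bar\mu=f\ne0$, so the state constraint is active there and $\bar y$ is locally constant. Let $d$ be the signed distance to $\Sigma$, chosen positive outside $D$ near $\Sigma_D$. It is $C^2$ in a tubular neighborhood $U'\subset U$ of $\Sigma$. Put $\mathbf n=\nabla d$ and $\alpha=\sum a_{ij}\partial_id\,\partial_jd$.

The *critical cone* $\mathcal C$ is the set of all $z\in L^2(\Omega)$ with the following properties. First,
$$
Lz=0\text{ in }\Omega\setminus E,\qquad \chi z\in H^1_0(\Omega)\ \text{ for all }\chi\in C^\infty(\mathbb R^n)\text{ vanishing near }E, \tag{4.1}
$$
$$
\bar\mu z=0,\qquad \bar yz\le0\ \text{ a.e. in }\{|\bar y|=\gamma\},\qquad sLz\ge0\ \text{ in }N\setminus\operatorname{supp}\bar u . \tag{4.2}
$$
Second, there is a function $[z]$ on $\Sigma$ with $\int_\Sigma\alpha|f|[z]^2/|\sigma|<\infty$ and
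$$
\int_\Omega z\,L^*\psi=\int_\Sigma\alpha\,[z]\,\partial_{\mathbf n}\psi \tag{4.3}
$$
for all $\psi\in H^2(\Omega)$ that have compact support in $U$ and vanish on $\Sigma$.

If $z$ is piecewise smooth, $[z]$ is its limit from $\{d>0\}$ minus its limit from $\{d<0\}$. Note that $z=0$ in $D$. On $\mathcal C$ we define
$$
Q(z)=\int_\Omega b\,z^2+\int_\Sigma\frac{\alpha|f|}{|\sigma|}[z]^2 .
$$

**Theorem 4.2.** *Let $\nu=0$, let (1.2)–(1.4) and (3.1)–(3.2) hold, and let $E=D\cup S\cup T$ be a regular partition. Suppose that $b\ge\beta>0$ a.e. in a neighborhood of $S\cup T$ and that*
$$
Q(z)>0\qquad\forall z\in\mathcal C\setminus\{0\}. \tag{4.4}
$$
*Then there are $\delta,\varepsilon>0$ such that*
$$
J(\bar u)+\frac\delta2\|y_u-\bar y\|_2^2\le J(u)\qquad\forall u\in\mathcal U_{ad}\text{ with }\|y_u-\bar y\|_\infty\le\varepsilon. \tag{4.5}
$$
*If $n\le3$ and $\bar y$ is continuous, then $\delta,\varepsilon$ can be chosen so that the inequality holds for all feasible $u$ with $\|y_u-\bar y\|_2\le\varepsilon$.*

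No sign is imposed on $b$ near $D$. The proof needs four lemmas. We write $g(r)=r^+$ when working near $\Sigma_D$, and $g(r)=r$ when working near $S$.

**Lemma 4.3.** *We have $sf>0$ on $\Sigma$ and, locally uniformly near $\Sigma$,*
$$
w=\frac{|f|}{2\alpha}\,g(d)^2+o(d^2). \tag{4.6}
$$
*For every $q<\infty$, the state $\bar y$ belongs to $W^{1,q}_{loc}(U')$ and is locally $W^{2,q}$ up to $\Sigma_D$ from outside $D$. Near $\Sigma_D$,*
$$
h:=\gamma-s\bar y=\frac{|\sigma|}{\alpha}\,d^++o(|d|). \tag{4.7}
$$

*Proof.* In $U$ we have $w\ge0$ and $A^*w=-sf\,1_{U\setminus E}$. Both $w$ and $\nabla w$ vanish on $E$. Let $x_k\to x_0$ in $\Sigma$ and $r_k\to0$. By the Harnack inequality and the $W^{2,q}$ estimate, a subsequence of $r_k^{-2}w(x_k+r_k\,\cdot)$ converges in $C^1_{loc}$ to some $w_0\ge0$.

In each half-space corresponding to $U\setminus E$, the limit solves $\sum a_{ij}(x_0)\partial_{ij}w_0=sf(x_0)$ with zero Cauchy data. Uniqueness in the Cauchy problem gives $w_0=sf(x_0)(\mathbf n\cdot x)^2/(2\alpha(x_0))$ there. This proves $sf>0$ and (4.6).

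Near $\Sigma_D$ we now have $\bar y=\gamma\operatorname{sign}f=s\gamma$ in $D$. Outside $D$, the function $A\bar y=-a(x,\bar y)$ is bounded. The boundary $W^{2,q}$ estimate applies and gives $\sigma=-\alpha\,\partial_{\mathbf n}\bar y$, which is (4.7).

Finally, in $U'$ the measure $\bar u$ is the sum of a bounded function and a locally bounded surface density. It is therefore locally in $W^{-1,\infty}$, and $\bar y\in W^{1,q}_{loc}(U')$. ∎

Let $\{u_k\}\subset\mathcal U_{ad}$ and put $\eta_k=y_{u_k}-\bar y$, $t_k=\|\eta_k\|_2$ and $z_k=\eta_k/t_k$. We call the sequence *critical* if
$$
0<t_k\to0,\qquad R(u_k)\le Ct_k^2,\qquad z_k\rightharpoonup z\ \text{ in }L^2(\Omega).
$$
Each term on the right of (3.4) is then $O(t_k^2)$. In the proofs we drop the index from $u_k$, $\eta_k$ and $t_k$.

**Lemma 4.4.** *For a critical sequence, $\chi z_k$ is bounded in $H^1_0(\Omega)$ for every smooth $\chi$ vanishing near $E$. Moreover, $z\in\mathcal C$ and*
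$$
\int_\Sigma\frac{\alpha|f|}{|\sigma|}[z]^2\le\liminf_{k\to\infty}\frac{2R(u_k)}{t_k^2}. \tag{4.8}
$$

*Proof.* *Step 1. Conditions (4.1) and (4.2).* On $\operatorname{supp}\chi$ we have $w\ge c>0$. Hence $\bar u=0$ there, and $|u|(\operatorname{supp}\chi)\le Ct^2$. Testing (2.1) with $\chi^2\eta$ and using $|\eta|\le2\gamma$ gives $\int\chi^2|\nabla\eta|^2\le Ct^2$.

By (2.1), $Lz_k-(u-\bar u)/t=O(t)$ in $L^1(\Omega)$. Together with $(su)^-(N)\le Ct^2$, this gives the assertions about $Lz$. The other two conditions follow from $\int|\bar\mu||z_k|\le Ct$ and the feasibility of $u$.

*Step 2. A perturbed adjoint state.* Fix $\vartheta\in(0,1)$ and $m\in C^\infty(U')$ with $\vartheta|f|<m\alpha<|f|$. By (4.6), $w\ge mg(d)^2/2$ in an open neighborhood $U''$ of $\Sigma$. For $\xi\in C_c^\infty(U'')$ put
$$
\tau=\frac{s\xi}m,\qquad \zeta=\frac m2\big[g(d-t\tau)^2-g(d)^2\big].
$$
Then $\zeta\in W^{2,\infty}(\Omega)$ has compact support, $\|\zeta\|_\infty=O(t)$, and $w+\zeta\ge0$. Thus $|\bar\varphi+s\zeta|\le\kappa$ for small $t$. It follows that $\kappa\|u\|_M+\int\bar\varphi\,\mathrm du\ge-\int s\zeta\,\mathrm du$. With (2.1) we obtain
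$$
R(u)\ge-\int_\Omega\zeta\,\mathrm d|\bar u|-\int_\Omega s\eta\,L^*\zeta+\int_\Omega|\bar\mu||\eta|+O(t^3). \tag{4.9}
$$

Inside $D$, the measure $\bar u$ has a bounded density, and $\zeta$ is $O(t^2)$ and supported in a strip of width $O(t)$. Therefore
$$
\int_\Omega\zeta\,\mathrm d|\bar u|=\frac{t^2}2\int_\Sigma m|\sigma|\,g(-\tau)^2+O(t^3).
$$
Differentiation gives
$$
L^*\zeta=-m\alpha\big[g'(d-t\tau)-g'(d)\big]+t\,q_t ,
$$
where $q_t$ is uniformly bounded and converges a.e. to $-g'(d)L^*(m\tau d)$. Put $\ell(\psi)=\int zL^*\psi$. Since $z=0$ in $D$,
$$-\int_\Omega s\eta\,tq_t=t^2\ell(\xi d)+o(t^2).$$

The bracket vanishes near $S$. Near $\Sigma_D$ it equals $1_{\{t\tau<d<0\}}-1_{\{0<d<t\tau\}}$. The first of these sets lies in $D$, where $m\alpha<|\bar\mu|$. Its contribution to (4.9) is therefore absorbed by $\int|\bar\mu||\eta|$. On the second set, the state constraint gives $s\eta\le h$. By (4.7), its contribution is at least
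$$
-\int_{\{0<d<t\tau\}}m\alpha h=-\frac{t^2}2\int_{\Sigma_D}m|\sigma|(\tau^+)^2+o(t^2).
$$
Adding these estimates, we obtain
$$
\liminf_{k\to\infty}\frac{R(u_k)}{t_k^2}\ge\ell(\xi d)-\frac12\int_\Sigma m|\sigma|\tau^2\ge\ell(\xi d)-\frac1{2\vartheta}\int_\Sigma\frac{\alpha|\sigma|}{|f|}\xi^2 . \tag{4.10}
$$

*Step 3. The jump.* We have $Lz=0$ in $U\setminus\Sigma$. A compactly supported $\psi\in H^2(U)$ with zero Cauchy data on $\Sigma$ belongs to $H^2_0(U\setminus\Sigma)$, so $\ell(\psi)=0$. Consequently, for $\psi$ as in (4.3), $\ell(\psi)$ depends only on $\partial_{\mathbf n}\psi$. By the trace theorem, it does so continuously in $H^{1/2}(\Sigma)$ on each compact part of $\Sigma$.

In particular, (4.10) holds for all $\xi\in C_c^\infty(U')$, and we may let $\vartheta\to1$. The Riesz theorem gives $[z]$ with $\ell(\xi d)=\int_\Sigma\alpha[z]\xi$. Taking the supremum over $\xi$ in (4.10) gives (4.8). Finally, (4.3) follows by approximating $\partial_{\mathbf n}\psi$ with smooth functions in $H^{1/2}(\Sigma)$. ∎

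We shall need the property
$$
\lim_{k\to\infty}\int_{\{|\eta_k|>\varepsilon\}}z_k^2=0\qquad\forall\varepsilon>0. \tag{4.11}
$$
It is obvious if $\|\eta_k\|_\infty\to0$.

**Lemma 4.5.** *If $n\le3$ and $\bar y$ is continuous, every critical sequence satisfies (4.11).*

*Proof.* Since $|\eta|\le2\gamma$, it suffices to show that $|\{|\eta|>\varepsilon\}|=o(t^2)$. Let $N_0\subset N$ be a compact neighborhood of $E$. Outside $N_0$ the measure in question is $O(t^6)$, by Lemma 4.4 and the embedding $H^1_0\subset L^6$.

Fix $0<\lambda<\min\{1,\varepsilon/2\}$. Choose $r_0\le\sqrt\lambda$ such that, for $x\in N_0$, the closed ball $B_{r_0}(x)$ lies in $N$ and $\bar y$ oscillates by at most $\lambda$ on it. The measure $\mathfrak m=\eta^2\mathrm dx+(su)^-|_N$ has mass $O(t^2)$. The constants below do not depend on $\lambda$.

*Step 1. A local estimate.* Let $x\in N_0$ and $3\rho\le r_0$, and suppose that $\mathfrak m(B_{3\rho})\le\lambda^2|B_{3\rho}|$ for the balls centered at $x$. We claim that
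$$
|\{|\eta|>\varepsilon\}\cap B_\rho|\le C(\lambda/\varepsilon)^3\rho^n. \tag{4.12}
$$
Put $v=s(y_u-\bar y(x))$. Then
$$\int_{B_{3\rho}}|v|\le C\lambda\rho^n,\qquad (Av)^-(B_{3\rho})\le C\rho^n\le C\lambda\rho^{n-2}.$$
Testing $Av$ with a smooth cutoff function gives $|Av|(B_{2\rho})\le C\lambda\rho^{n-2}$.

Let $\chi$ be a standard cutoff function for $B_\rho$ in $B_{2\rho}$. Let $v_\varepsilon=\mathrm{Proj}_{[-\varepsilon,\varepsilon]}v$, and let $\Theta$ be the primitive of this projection with $\Theta(0)=0$, so that $0\le\Theta(v)\le\varepsilon|v|$. Then
$$
\Lambda\int\chi^2|\nabla v_\varepsilon|^2\le\int\chi^2v_\varepsilon\,\mathrm d(Av)-\int\Theta(v)A^*(\chi^2)\le C\varepsilon\lambda\rho^{n-2}.
$$
The same bound holds for $\int v_\varepsilon^2|\nabla\chi|^2$. Sobolev's inequality gives $\int(\chi v_\varepsilon)^6\le C(\varepsilon\lambda)^3\rho^n$. Since $|v_\varepsilon|\ge\varepsilon/2$ where $|\eta|>\varepsilon$, (4.12) follows.

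*Step 2. Covering.* Let $x\in N_0$ be a Lebesgue point of $\eta^2$ with $|\eta(x)|>\varepsilon$. There is a largest $r\in(0,r_0]$ with $\mathfrak m(B_r(x))\ge\lambda^2|B_r|$. For large $k$ we have $15r\le r_0$, uniformly in $x$. By maximality, Step 1 applies with $\rho=5r$.

Vitali's lemma gives disjoint balls $B_{r_i}(x_i)$ whose fivefold enlargements cover all these points. Hence
$$
|\{|\eta|>\varepsilon\}\cap N_0|\le C\frac{\lambda^3}{\varepsilon^3}\sum_i|B_{r_i}|\le C\frac{\lambda}{\varepsilon^3}\,t^2 .
$$
Since $\lambda$ can be taken arbitrarily small, the lemma follows. ∎

**Lemma 4.6.** *If a critical sequence satisfies (4.11), then $z_k\to z$ strongly in $L^2(\Omega\setminus O)$ for every open set $O\supset S\cup T$.*

*Proof.* Away from $E$, this follows from Lemma 4.4. If $F\subset D$ is compact, then $\int_F|\eta|\le Ct^2$. Hence $\int_Fz_k^2\le C\varepsilon+o(1)$ for every $\varepsilon>0$, by (4.11). It remains to exclude concentration at $\Sigma_D$ from outside $D$.

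Take a small ball $B$ centered on $\Sigma_D$ and $\chi\in C_c^\infty(B)$. By symmetry we may assume $s=1$. By (3.4) and Lemma 4.3,
$$
u^-(B)+\int_B(d^+)^2\,\mathrm du^++\int_{B\cap D}|\eta|\le Ct^2,\qquad \eta\le Cd^+\ \text{ quasi-everywhere in }B. \tag{4.13}
$$
Put $v=\eta^-$, so that $v=|\eta|$ on $B\cap D$. Define
$$X=\int_\Sigma\chi^2\eta^2,\qquad Y=\int_\Omega\chi^2v|\nabla v|^2.$$
Testing (2.1) with $-\chi^2v^2$ and using Young's inequality gives
$$
Y\le C\Big(t^2+u^-(B)+\int\chi^2v^2\,\mathrm d\bar u\Big)\le C(t^2+X).
$$
The divergence theorem in $D$ and (4.13) give
$$
X=\int_D\operatorname{div}(\chi^2v^2\nabla d)\le Ct^2+2\Big(\int_{B\cap D}v\Big)^{1/2}Y^{1/2}\le Ct^2+Ct\,(t^2+X)^{1/2}.
$$
Therefore $X\le Ct^2$.

Now test (2.1) with $\omega\eta$, where $\omega=\chi^2d^+$. Since $\omega=0$ on $\operatorname{supp}\bar u$,
$$
\Lambda\int\omega|\nabla\eta|^2\le\int\omega\eta\,\mathrm du-\tfrac12\,\mathfrak a(\eta^2,\omega).
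$$
The first term on the right is at most $Ct^2$ by (4.13). Integration by parts in $\{d>0\}$ gives $|\mathfrak a(\eta^2,\omega)|\le C(t^2+X)$. Hence $\int d^+|\nabla(\chi z_k)|^2\le C$.

If $G(d_0)=0$, then $G(r)^2\le\log(d_0/r)\int_0^{d_0}\rho\,G'(\rho)^2\,\mathrm d\rho$. Applying this along the normals, we obtain
$$\int_{\{0<d<r\}}\chi^2z_k^2\le Cr|\log r|$$
for small $r$, uniformly in $k$. A finite covering of $\bar\Omega\setminus O$ completes the proof. ∎

*Proof of Theorem 4.2.* If either assertion fails, there are feasible $u_k$ with $J(u_k)-J(\bar u)<t_k^2/k$ and $0<t_k\to0$. In the first case we also have $\|\eta_k\|_\infty\to0$.

By (3.3), a subsequence is critical. It satisfies (4.11), by Lemma 4.5 in the second case. Thus $\int|a_{\eta_k}-a_{yy}(x,\bar y)|z_k^2\to0$, and (3.3) yields
$$
\limsup_{k\to\infty}\Big(\frac{2R(u_k)}{t_k^2}+\int_\Omega bz_k^2\Big)\le0 .
$$
By Lemma 4.6 and the assumption on $b$,
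$$
\int bz_k^2=\int bz^2+\int b(z_k-z)^2+o(1)\ge\int bz^2+\beta\,(1-\|z\|_2^2)+o(1).
$$
Lemma 4.4 now gives $z\in\mathcal C$ and $Q(z)+\beta(1-\|z\|_2^2)\le0$. Since $\|z\|_2\le1$, this contradicts (4.4) if $z\neq0$, and it contradicts $\beta>0$ if $z=0$. ∎

## 5. Necessary second order optimality conditions

For the converse we impose the following assumptions on a regular partition.

- **(H1)** $\bar y\in C(\bar\Omega)$, the set $D$ is compact, and $|\bar y|<\gamma$ in $\Omega\setminus D$.
- **(H2)** $T\subset\operatorname{supp}\bar u$. Every $\psi\in H^2(\Omega)$ that has compact support in $\Omega\setminus D$ and vanishes $|\bar u|$-a.e. belongs to $H_0^2(\Omega\setminus T)$.
- **(H3)** $b$ is continuous in a neighborhood of $S\cup T$.

Assumption (H2) holds if $T$ is empty. It also holds if $T$ is the closure of a Lipschitz open set in which the absolutely continuous part of $\bar u$ is nonzero a.e.

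For $n\le3$, the function $\psi$ is continuous. By Theorem 2.2, we may then add to $T$ any compact subset of $\operatorname{supp}\bar u$ of finite $(n-2)$-dimensional Hausdorff measure. Thus the curves or surfaces in $S$ may have ends, corners and junctions.

**Theorem 5.1.** *Let $\nu=0$, let (1.2)–(1.4) and (3.1)–(3.2) hold, and let $E=D\cup S\cup T$ be a regular partition satisfying (H1)–(H3). If (4.5) holds for some $\varepsilon>0$ and $\delta\ge0$, then*
$$
Q(z)\ge\delta\|z\|_2^2\quad\forall z\in\mathcal C,\qquad b\ge\delta\ \text{ on }S\cup T .
$$
*The case $\delta=0$ covers strong local solutions.*

*Proof.* Let $\Omega'=\Omega\setminus D$ and $\bar u_0=\bar u|_{\Omega'}$. The support $S\cup T$ of $\bar u_0$ has positive distance from $D$. Every component of $D$ meets $\Sigma_D$, so $\bar y=s\gamma$ in all of $D$.

*Step 1. Perturbed states.* Fix $\rho\in C_c^\infty(\Omega')$, $V\in C_c^\infty(U')^n$ and $q>n$. Put $\tau=V\cdot\mathbf n$. For small $t>0$ define
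$$
\Phi_t=\mathrm{id}+tV,\qquad D_t=\Phi_t(D),\qquad \Omega_t=\Omega\setminus D_t,\qquad \hat y_t=\big((1+t\rho)\bar y\big)\circ\Phi_t^{-1}.
$$
Let $m_t$ be the image of the measure $(1+t\rho)\bar u_0$ under $\Phi_t$. By (H1), $|\hat y_t|\le\gamma$.

The coefficients are Lipschitz and $\bar y$ is bounded, so $A(\rho\bar y)-\rho A\bar y\in W^{-1,\infty}(\Omega)$. Also, $\nabla\bar y\in L^q$ near $\operatorname{supp}V$. For $\psi\in C_c^\infty(\Omega_t)$, a change of variables therefore gives
$$
\begin{aligned}
\mathfrak a(\hat y_t,\psi)&=\mathfrak a\big((1+t\rho)\bar y,\psi\circ\Phi_t\big)+O(t)\|\nabla\psi\|_{q'}\\
&=\int\psi\,\mathrm dm_t-\int a(x,\bar y)\,\psi\circ\Phi_t+O(t)\|\nabla\psi\|_{q'} .
\end{aligned}
$$
Moreover, $\|\psi\circ\Phi_t-\psi\|_1\le Ct\|\nabla\psi\|_1$ and $\|\hat y_t-\bar y\|_q\le Ct$. Hence
$$A\hat y_t+a(x,\hat y_t)=m_t+te_t\ \text{ in }\Omega_t,\qquad \|e_t\|_{W^{-1,q}(\Omega_t)}\le C.$$

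For the moment, replace $a(x,y)$ by $a(x,\mathrm{Proj}_{[-\gamma,\gamma]}y)$. By monotonicity there is $r_t\in H^1_0(\Omega_t)$ such that $y_t=\hat y_t+tr_t$ solves $Ay_t+a(x,y_t)=m_t$ in $\Omega_t$. We extend $r_t$ by zero.

We have $Ar_t+c_tr_t=-e_t$ with $c_t\ge0$. By the energy estimate and Stampacchia's estimate, $r_t$ is bounded in $H^1_0(\Omega)\cap L^\infty(\Omega)$. Thus $y_t\to\bar y$ uniformly and, along a subsequence,
$$
\frac{y_t-\bar y}t\to z=\rho\bar y-V\cdot\nabla\bar y+r\quad\text{in }L^2(\Omega),\qquad r\in H^1_0(\Omega'). \tag{5.1}
$$

*Step 2. Feasibility and cost.* We have $y_t=s\gamma$ in $D_t$, and $Ay_t$ is bounded in a collar of fixed width outside $D_t$. By the boundary $W^{2,q}$ estimate, $y_t\circ\Phi_t\to\bar y$ in $C^1$ on a closed collar $\{0\le d\le d_0\}$ of $\Sigma_D$.

By (4.7), $sy_t\circ\Phi_t$ decreases along the normals if $d_0$ is small. Together with (H1) and uniform convergence, this gives $|y_t|\le\gamma$ in $\Omega$. The modification of $a$ is therefore immaterial, and $y_t$ is the state of a feasible control $u_t$.

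This control is the sum of three parts: the measure $m_t$, the function $a(x,s\gamma)1_{D_t}$, and a surface density $\sigma_t$ on $\partial D_t$ with $\sigma_t\circ\Phi_t\to\sigma$ uniformly. By (1.4), $su_t\ge0$. Corollary 3.2 gives
$$R(u_t)=\int_\Omega w\,\mathrm d|u_t|+\int_{D\setminus D_t}|f|(\gamma-sy_t).$$
Put $K=|f||\sigma|/\alpha$. On $\Sigma$ we have $d\circ\Phi_t=t\tau+o(t)$, while $\Phi_t$ is the identity on $T$. By (4.6), (4.7) and the $C^1$ convergence,
$$
\int w\,\mathrm d|m_t|=\frac{t^2}2\int_SK\tau^2+o(t^2),\qquad
\int_{\partial D_t}w|\sigma_t|=\frac{t^2}2\int_{\Sigma_D}K(\tau^+)^2+o(t^2),
$$
$$
\int_{D\setminus D_t}|f|(\gamma-sy_t)=\frac{t^2}2\int_{\Sigma_D}K(\tau^-)^2+o(t^2),\qquad \int_{D_t}w=O(t^3).
$$
Insert these into (3.3), use (4.5), and let $t\to0$. We find
$$
\int_\Omega bz^2+\int_\Sigma\frac{\alpha|f|}{|\sigma|}\Big(\frac{\sigma\tau}\alpha\Big)^2\ge\delta\|z\|_2^2 . \tag{5.2}
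$$

*Step 3. Identification of $z$.* Let $W=\{\psi\in H^1_0(\Omega'):L^*\psi\in L^2(\Omega')\}$. Its elements are $H^2$ locally in $\Omega'$ and up to $\Sigma_D$. We claim that
$$
\int_{\Omega'}zL^*\psi=\int\rho\psi\,\mathrm d\bar u_0+\int_\Sigma\sigma\,V\cdot\nabla\psi\qquad\forall\psi\in W. \tag{5.3}
$$
For $\psi\in C_c^\infty(\Omega')$, this follows by dividing (2.1) by $t$ and passing to the limit. By density it holds for all compactly supported $\psi\in H^2(\Omega')$. Together with (5.1), this shows that $z$ satisfies (4.1).

A smooth partition of unity splits any $\psi\in W$ as
$$
\psi=\psi_0+\psi_1+\psi_2 . \tag{5.4}
$$
Here $\psi_0$ has compact support in $\Omega'$ and equals $\psi$ near $S\cup T$. The function $\psi_1$ is supported in a thin collar of $\Sigma_D$, and $\psi_2$ vanishes near $E$.

The term $\psi_0$ has just been treated, and $\int zL^*\psi_2=0$ by (4.1). In the collar, $z$ is an $H^1$ solution of $Lz=0$. Its trace on $\Sigma_D$ is $-\tau\partial_{\mathbf n}\bar y=\sigma\tau/\alpha$. Green's formula gives $\int_{\Omega'}zL^*\psi_1=\int_{\Sigma_D}\sigma\tau\,\partial_{\mathbf n}\psi$, which proves (5.3).

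Since $L^*W=L^2(\Omega')$ and $z=0$ in $D$, formula (5.3) determines $z=z_{\rho,V}$ as a linear function of $(\rho,V)$.

*Step 4. Density.* Put $\varpi=\alpha|f|/|\sigma|$ and $\mathcal H=L^2(\Omega')\times L^2(\Sigma;\varpi)$. The pairs $(z_{\rho,V},\sigma\tau/\alpha)$ form a subspace $\mathcal D\subset\mathcal H$. By (5.2), it suffices to show that $(z,[z])\in\overline{\mathcal D}$ for every $z\in\mathcal C$.

Let $(e_1,e_2)\perp\mathcal D$, and take $\psi\in W$ with $L^*\psi=e_1$. Choosing $V=0$ in (5.3) shows that $\psi=0$ $|\bar u_0|$-a.e. In particular, $\psi=0$ on $S$, so $V\cdot\nabla\psi=\tau\partial_{\mathbf n}\psi$ on all of $\Sigma$. Choosing $\rho=0$ then gives $\alpha\,\partial_{\mathbf n}\psi=-\varpi e_2$ on $\Sigma$.

Now let $z\in\mathcal C$ and use (5.4). The term $\psi_2$ contributes nothing, by (4.1). Extend $\psi_1$ into $D$ as an $H^2$ function with compact support in $U$. Since $z=0$ in $D$, (4.3) gives
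$$\int_{\Omega'}zL^*\psi_1=\int_{\Sigma_D}\alpha[z]\partial_{\mathbf n}\psi.$$
By (H2), Theorem 2.2 applies to $\psi_0$ with $O=\Omega\setminus T$. The functions $\chi_j\psi_0$ vanish near $T$, so (4.1) and (4.3) give
$$
\int_{\Omega'}zL^*(\chi_j\psi_0)=\int_S\chi_j\,\alpha[z]\,\partial_{\mathbf n}\psi .
$$
Since $\alpha[z]\partial_{\mathbf n}\psi=-\varpi e_2[z]$ is integrable, we can let $j\to\infty$. Adding the three terms, we obtain $\int_{\Omega'}ze_1=-\int_\Sigma\varpi e_2[z]$. Thus $(z,[z])\perp(e_1,e_2)$, as required.

*Step 5. The bound on $b$.* Let $x_0\in S\cup T$, and let $B_{2r}=B_{2r}(x_0)$ be compactly contained in $\Omega'$. The measure $\bar u_0$ has no atoms and does not vanish on $B_r$. By (5.3), the space $\{z_{\rho,0}:\rho\in C_c^\infty(B_r)\}$ is infinite-dimensional.

Take an $L^2$-orthonormal sequence $z_j$ in this space. Then $z_j\rightharpoonup0$, $z_j\in H^1_0(\Omega')$, and $Lz_j=0$ in $\Omega'\setminus\bar B_r$. Caccioppoli's inequality gives $z_j\to0$ in $L^2(\Omega'\setminus B_{2r})$. Hence (5.2) implies $\delta\le\sup_{B_{2r}}b$. Let $r\to0$ and use (H3). ∎

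Theorems 4.2 and 5.1 together give the characterization of quadratic growth.

**Corollary 5.2.** *Let $\nu=0$, and assume (1.2)–(1.4), (3.1)–(3.2) and (H1)–(H3) for a regular partition. Then (4.5) holds for some $\delta,\varepsilon>0$ if and only if*
$$
b>0\ \text{ on }S\cup T\qquad\text{and}\qquad Q(z)>0\quad\forall z\in\mathcal C\setminus\{0\}.
$$
*For $n\le3$, both are equivalent to the same growth in an $L^2(\Omega)$ neighborhood of $\bar y$.*

**Example 5.3.** Let $\Omega=B_2(0)\subset\mathbb R^3$, $A=-\Delta$, $\gamma=\kappa=1$ and $r=|x|$. Put
$$
\bar y=1\ \ (r\le1),\qquad \bar y=\frac{\sinh(2-r)}{r\sinh1}\ \ (r\ge1),\qquad \bar\varphi=-1+\big((r-1)^+\big)^2 .
$$
For $\theta>0$ let
$$
a(x,y)=y-\frac{1-\cos\big(\theta(y-\bar y(x))\big)}\theta,\qquad f=2+\frac{4(r-1)^+}r,\qquad y_d=f+\bar y-\bar\varphi .
$$
Then (1.2)–(1.4) and (3.1)–(3.2) hold with $\bar\mu=2\cdot1_{B_1}$. The control $\bar u$ is $1_{B_1}$ plus the surface density $\sigma=1+\coth1$ on the unit sphere. Assumptions (H1)–(H3) hold with $E=D=\bar B_1$, and $b=1-\theta|\bar\varphi|$.

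Critical directions vanish in $B_1$ and solve $-\Delta z+z=0$ in the shell. Expand them in orthonormal spherical harmonics as $z=\sum c_{lm}z_l(r)Y_{lm}$, where $z_l(1)=1$ and $z_l(2)=0$. The maximum principle gives $0\le z_l\le z_0=\bar y$, and
$$
Q(z)=\sum c_{lm}^2\Big(\int_1^2(1-\theta|\bar\varphi|)z_l^2r^2\,\mathrm dr+\frac2\sigma\Big).
$$
Put $I=\int_1^2\bar y^2r^2\,\mathrm dr$ and $I'=\int_1^2|\bar\varphi|\bar y^2r^2\,\mathrm dr$. Then $I\le1/3<1-e^{-2}=2/\sigma$. Two regimes are of interest.

1. If $I<\theta I'\le2/\sigma$, then $\bar u$ satisfies (4.5) by Theorem 4.2. Nevertheless, the Hessian $\int bz^2$ is negative in the radial critical direction.
2. If $\theta I'>I+2/\sigma$, then $\bar u$ is not a strong local solution, by Theorem 5.1.

The critical cone of [6], transcribed to directions $v\in M(\Omega)$, is $\{0\}$ for every $\theta$. Indeed, such a $v$ must be concentrated on $\bar B_1$, and its linearized state $z_v\in W^{1,q}_0(\Omega)$, $1<q<3/2$, must vanish in $B_1$. Then $z_v$ solves a homogeneous Dirichlet problem in the shell, so $z_v=0$. Positivity on that cone therefore holds vacuously in both regimes.

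## 6. The case $\nu>0$ in arbitrary dimension

In this section we assume only (1.2)–(1.3). Let $j(u)=\|u\|_1$ and $z_v=L^{-1}v$. Part (i) below extends [6, Theorem 3.8], whose linear antecedent is [4]. Its proof uses the regularization of [12]. Part (ii) follows the argument of [6, Theorem 4.4].

**Theorem 6.1.** *Let $\nu>0$ and $n\ge2$, and assume (1.2)–(1.3).*

*(i) For every strong local solution $\bar u$ there are $\bar\varphi\in H^1_0(\Omega)\cap L^\infty(\Omega)$, $\bar\mu\in M(\Omega)\cap H^{-1}(\Omega)$ and $\bar\lambda\in\partial j(\bar u)$ such that*
$$
L^*\bar\varphi=\bar y-y_d+\bar\mu,\qquad \int_\Omega\bar y\,\mathrm d\bar\mu=\gamma\|\bar\mu\|_M,\qquad \bar\varphi+\nu\bar u+\kappa\bar\lambda=0. \tag{6.1}
$$
*In particular, $\bar u\in H^1_0(\Omega)\cap L^\infty(\Omega)$.*

*(ii) Let $\bar u\in\mathcal U_{ad}$ satisfy (6.1) with multipliers as in (i), and put $b=1-\bar\varphi\,a_{yy}(x,\bar y)$. Let $C_{\bar u}$ be the set of $v\in L^2(\Omega)$ such that $j'(\bar u;v)=\int\bar\lambda v$, $z_v=0$ $|\bar\mu|$-a.e., and $\bar yz_v\le0$ quasi-everywhere on $\{|\bar y|=\gamma\}$ (everywhere if $n\le3$). Suppose that*
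$$\nu\|v\|_2^2+\int_\Omega bz_v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.$$
*Then there are $\delta,\varepsilon>0$ such that $J(\bar u)+\frac\delta2\|u-\bar u\|_2^2\le J(u)$ for all feasible $u$ with $\|y_u-\bar y\|_2\le\varepsilon$.*

*Proof of (i).* Put $c=a(x,\bar y)-a_y(x,\bar y)\bar y\in L^\infty(\Omega)$. Comparison with the states $\bar y+t(y-\bar y)$ shows that $\bar y$ minimizes the convex functional
$$
I(y)=\int_\Omega(\bar y-y_d)y+\frac\nu2\|Ly+c\|_2^2+\kappa j(Ly+c)
$$
among all $y\in H_0^1(\Omega)$ with $Ly\in L^2(\Omega)$ and $|y|\le\gamma$.

Let $y_\epsilon$ minimize $I$ under the constraint $|y+\epsilon Ly|\le\gamma$. By the maximum principle, $|y_\epsilon|\le\gamma$. The function $(\mathrm{id}+\epsilon L)^{-1}\bar y$ is admissible, and its image under $L$ converges to $L\bar y$ in $L^2(\Omega)$. Hence $I(y_\epsilon)\to I(\bar y)$. By strong convexity, $u_\epsilon=Ly_\epsilon+c\to\bar u$ in $L^2(\Omega)$.

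In the variable $\xi=y+\epsilon Ly$, the regularized problem is a box-constrained problem with a continuous convex cost on $L^2(\Omega)$. So there are $\mu_\epsilon\in L^2(\Omega)$, $\lambda_\epsilon\in\partial j(u_\epsilon)$ and $\varphi_\epsilon\in H^1_0(\Omega)$ with
$$
L^*\varphi_\epsilon=\bar y-y_d+\mu_\epsilon,\qquad \mu_\epsilon(y_\epsilon+\epsilon Ly_\epsilon)=\gamma|\mu_\epsilon|,\qquad \varphi_\epsilon+\epsilon\mu_\epsilon+\nu u_\epsilon+\kappa\lambda_\epsilon=0 .
$$
Where $\mu_\epsilon>0$, we have $\epsilon Ly_\epsilon=\gamma-y_\epsilon\ge0$, and thus $\varphi_\epsilon\le\kappa+\nu\|c\|_\infty$.

Let $\varphi^0=(L^*)^{-1}(\bar y-y_d)\in L^\infty(\Omega)$ and $M_0=\kappa+\nu\|c\|_\infty+\|\varphi^0\|_\infty$. Testing $L^*(\varphi_\epsilon-\varphi^0)=\mu_\epsilon$ with $(\varphi_\epsilon-\varphi^0-M_0)^+$ gives $\varphi_\epsilon-\varphi^0\le M_0$. The lower bound is symmetric.

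It follows that $\epsilon\mu_\epsilon$ is bounded in $L^2(\Omega)$. Also,
$$
\gamma\|\mu_\epsilon\|_1=\int_\Omega(\varphi_\epsilon+\epsilon\mu_\epsilon)Ly_\epsilon-\int_\Omega(\bar y-y_d)y_\epsilon \tag{6.2}
$$
is bounded. Testing the adjoint equation with $\varphi_\epsilon$ now bounds $\varphi_\epsilon$ in $H^1_0(\Omega)$.

Pass to weak limits, noting that $\epsilon\mu_\epsilon\rightharpoonup0$ in $L^2(\Omega)$. This gives $\bar\lambda\in\partial j(\bar u)$ and the first and third relations in (6.1). The second follows from (6.2) and lower semicontinuity. Finally, $\bar\lambda=\mathrm{Proj}_{[-1,1]}(-\bar\varphi/\kappa)$, which gives the regularity of $\bar u$.

*Proof of (ii).* As in Corollary 3.2,
$$
J(u)-J(\bar u)=\frac\nu2\|u-\bar u\|_2^2+\kappa\int_\Omega(|u|-\bar\lambda u)+\int_\Omega|\eta|\,\mathrm d|\bar\mu|+\frac12\int_\Omega(1-\bar\varphi a_\eta)\eta^2. \tag{6.3}
$$
Suppose that there are feasible $u_k$ with $\|\eta_k\|_2\to0$ and $J(u_k)-J(\bar u)<t_k^2/k$, where now $t_k=\|u_k-\bar u\|_2$. Since $\bar\varphi$ is bounded, (6.3) gives $t_k\to0$.

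Along a subsequence, $v_k=(u_k-\bar u)/t_k\rightharpoonup v$ in $L^2(\Omega)$. By (2.1), $\eta_k/t_k\to z_v$ in $H^1_0(\Omega)$, and uniformly if $n\le3$. A further subsequence converges quasi-everywhere.

The two middle terms in (6.3) are nonnegative and $O(t_k^2)$. By convexity, $0\le j'(\bar u;v_k)-\int\bar\lambda v_k\le Ct_k$. Weak lower semicontinuity, Fatou's lemma and feasibility then give $v\in C_{\bar u}$.

Dividing (6.3) by $t_k^2/2$ and passing to the limit yields $\nu+\int bz_v^2\le0$. Since $\|v\|_2\le1$, this contradicts the hypothesis if $v\ne0$, and it contradicts $\nu>0$ if $v=0$. ∎
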